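# A Short Proof of Privacy Amplification by ModelMix

Claude

*Autonomous unpublished manuscript*

## Abstract

ModelMix, due to Xiao, Wan and Devadas, starts each step of Differentially Private Stochastic Gradient Descent (DP-SGD) from a random point between the last two model states. Their amplification theorem says that a mixing threshold $\tau$ reduces the composite privacy loss by a factor of about $\sqrt\tau$. We derive this theorem from one elementary inequality, obtained by swapping two independent samples. The proof handles Gaussian and Laplace noise together, and needs no worst-case gradient, Gaussian tail estimate, truncation or martingale inequality. It gives an explicit bound for every dimension, threshold and number of iterations.

Two examples show that the original formulas cannot be read as uniform in all parameters. Independently of the main argument, we also complete the proof of the numerical privacy accountant for ModelMix.

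## 1. Introduction

DP-SGD [2] protects training data by clipping each sample's gradient and adding noise to each update. Its Differential Privacy (DP) guarantee [3] is obtained by composition, so the privacy loss grows with the number $T$ of iterations. ModelMix [1] slows this growth by randomly mixing the last two model states. Given the past, mixing adds independent uniform noise of width at least $\tau$ to every coordinate. The amplification theorem [1, Theorem 4.2] says, roughly, that $T$ such iterations cost as much privacy as $T/\tau$ ordinary ones.

The proof in [1] has several stages. It first reduces to one dimension, using a convexity claim whose calculation is omitted. It then bounds the mean and variance of the privacy loss by cutting a half-line into four regions and estimating Gaussian tails. Finally, it truncates the loss and applies a martingale Bernstein inequality. Laplace noise requires a second computation with a piecewise density.

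This suggests two questions. First, *can the factor $1/\tau$ be obtained without examining the density of the combined noise?* Second, *how large must $\tau$ be for the asymptotic formulas to apply?*

### 1.1 Our Strategy and Results

We draw one noisy gradient coordinate under each of two neighboring datasets and reveal the unordered pair. Only the order remains secret. Uniform noise of width $\ell$ hides the order, except with probability at most the distance between the two values divided by $\ell$. All remaining calculations involve the original Gaussian or Laplace noise. The results are as follows.

(a) We prove an explicit, dimension-free privacy bound (Theorem 4.1) and deduce both parts of the amplification theorem (Corollary 4.1). The only privacy result used is the standard composition rule for Rényi DP.

(b) We clarify the asymptotics. For short runs, either the meaning of "sufficiently large $\tau$" or the hidden constant must depend on the dimension (Gaussian noise) or on $\delta$ (Laplace noise). We prove the theorem under each of these two readings, and show that it is false if neither dependence is allowed. For long runs, no such dependence is needed.

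(c) We prove the numerical bounds of [1, Theorem 4.1 and Corollary 4.1], including the omitted convexity step. This supplement is not used in (a) or (b).

The optimization guarantees of [1] are outside the scope of this paper.

Section 2 gives the setting and the statement to be proved. Section 3 introduces the swap inequality, and Section 4 presents the privacy guarantees. Section 5 concludes. The entire proof of the amplification theorem is in Appendices A and B.

### 1.2 Related Works

**Analysis of ModelMix:** The algorithm, the amplification rate and the numerical accountant are due to [1], which contains the only earlier proof that we know. Its accountant follows the treatment of the sampled Gaussian mechanism in [2], [5].

**Amplification by Post-Processing:** A channel contracts every $f$-divergence by its Dobrushin coefficient [6], and Balle et al. [7] applied such contraction to DP. For additive noise on $\mathbb R$, this coefficient equals one. Polyanskiy and Wu [8] obtained bounds for additive noise by coupling the inputs and tracking their distance. Ordentlich and Polyanskiy [9] showed that contraction coefficients are determined by two-point inputs. Our swap inequality is close in spirit to both works.

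**Reduction to Randomized Response:** Removing a common mixture component and analyzing a binary secret is a familiar technique, used for example in shuffling [10]. Ghazi and Issa [11] showed that a total variation bound improves DP composition, which is closely related to the Laplace case here. The bound for randomized response that we use, and reprove in one line, is due to Bun and Steinke [12].

## 2. Preliminaries

**Differential Privacy:** Two datasets are neighbors if they differ by adding or removing one record. An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\Pr(\mathcal M(\mathcal D)\in E)\le e^\epsilon\Pr(\mathcal M(\mathcal D')\in E)+\delta$$
for all neighbors $\mathcal D,\mathcal D'$ and all events $E$. For positive densities $\mathsf P,\mathsf Q$, or random variables with these densities, write
$$\mathcal A_\alpha(\mathsf P\|\mathsf Q)=\int \mathsf P^\alpha\mathsf Q^{1-\alpha}.$$
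This quantity is multiplicative over independent coordinates. For $\alpha>1$ we put $\beta=\alpha-1$, so that the Rényi divergence is $\mathsf D_\alpha=\beta^{-1}\log\mathcal A_\alpha$.

**Theorem 2.1** (Composition via Rényi DP [4]). *Suppose that at each of $T$ adaptive steps, for every history and every ordered pair of neighbors, the two conditional output distributions satisfy $\log\mathcal A_\alpha\le\rho$. Then, for every $\delta\in(0,1)$, the sequence of outputs is $(\epsilon,\delta)$-DP with $\epsilon=(T\rho+\log(1/\delta))/\beta$.*

**ModelMix:** At iteration $k$, Algorithm 1 of [1] samples each record with probability $q$ and computes the sum $G\in\mathbb R^d$ of the clipped gradients. In each coordinate where $w_{k-1}$ and $w_{k-2}$ are less than $\tau$ apart, it moves them a further $\tau$ apart, with ties broken in a fixed direction. It then picks a uniform point between them, independently in each coordinate, and subtracts $\eta(G+\Delta)$. Here $\eta$ is the step size and $\Delta$ is the noise.

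Given the earlier states, releasing $w_k$ is therefore equivalent to releasing
$$G+\Delta+U,\qquad U_j\sim\mathcal U[-\ell_j/2,\ell_j/2],\qquad \ell_j\ge\bar\tau:=\tau/\eta. \tag{1}$$
The widths $\ell_j$ are determined by the earlier states. All coordinates of $\Delta$ and $U$ are independent.

For a fixed choice of the sampled records, neighboring datasets change $G$ by a vector $v$. There are two settings.

- *Gaussian:* $\Delta_j\sim\mathcal N(0,\sigma^2)$ and $\|v\|_2\le s$.
- *Laplace:* $\Delta_j$ has density $e^{-|x|/\sigma}/(2\sigma)$ and $\|v\|_1\le s$.

The sensitivity $s$ is the clipping threshold $c$ when gradients are summed. It is $c/n$ when the sum is divided by a public sample size $n$, as in the Gaussian formula of [1]. Throughout, we write
$$\mu=\frac s\sigma,\qquad \theta=\frac{s+3\sigma}{\bar\tau}.$$

**The Amplification Theorem:** For constant $q$ and sufficiently large $\tau$, [1, Theorem 4.2] asserts $(\epsilon,\delta)$-DP with the following parameters. For Gaussian noise, $s=c/n$ and any $\tilde\delta\in(0,1)$,
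$$\epsilon=\tilde O\left(\frac{T(s+\sigma/n)}{\bar\tau}+\sqrt{\frac{T\log(1/\tilde\delta)}{\bar\tau}\Big(\frac{s^4}{\sigma^3}+\frac{s^2}{\sigma}+\sigma\Big)}\right),\qquad \delta=\tilde O\Big(\frac{T(s+\sigma)}{\bar\tau}+\tilde\delta\Big). \tag{G}$$
For Laplace noise,
$$\epsilon=\tilde O\left(\frac{T\epsilon_0(e^{\epsilon_0}-1)}{\bar\tau}+\epsilon_0\sqrt{\frac{T\log(1/\delta)}{\bar\tau}}\right). \tag{L}$$
Here $\epsilon_0$ is the loss of one step without mixing. It equals $\mu$, or $\log(1+q(e^\mu-1))$ if sampling is counted. In both cases $\epsilon_0\ge q\mu$.

We follow the conventions of the proof in [1]. For (G), it assumes $\mu=\Theta(1)$, of which we need only $\mu=O(1)$. For (L), it absorbs $s+\sigma$ into the hidden constant. The printed $\delta$ in (G) has $\tau$ where its proof has $\bar\tau$, a difference of the fixed factor $\eta$. Theorem 4.1 below needs none of these conventions.

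## 3. The Swap Inequality

### 3.1 Intuition

Let $X$ and $X'$ be independent noisy values of one gradient coordinate under two neighboring datasets. The adversary must tell $X+U$ from $X'+U$. Suppose that it is also given the unordered pair $\{X,X'\}$, whose distribution is the same in both cases.

The observation now comes from one of two known intervals of length $\ell$. A point in their overlap carries no information. The observation misses the overlap with probability at most $|X-X'|/\ell$, and then reveals only which member of the pair was used. Even this is a randomized response, since either member could have come from either dataset.

### 3.2 Inequality and Observations

The following lemma makes this reasoning precise for arbitrary noise.

**Lemma 3.1** (Swap Inequality). *Let $X,X'$ be independent real random variables with positive densities $f,g$ and finite means. Let $U$ be independent of them and uniform on an interval of length $\ell$. Put*
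$$W=X-X',\qquad L=\log\frac{f(X)g(X')}{g(X)f(X')}.$$
*Then, for every $\alpha=1+\beta>1$,*
$$\mathcal A_\alpha(X+U\,\|\,X'+U)\le1+\frac1\ell\,\mathbb E\big[|W|(e^{\beta L}-1)\big].$$

*Proof.* See Appendix A. ∎

For Gaussian noise, $L$ is a multiple of $W$. For Laplace noise, $L$ is bounded. The two cases lead to the same estimate.

**Lemma 3.2** (One Coordinate). *Let $Z$ be one-dimensional Gaussian or Laplace noise of scale $\sigma$, independent of $U$. For $v\in\mathbb R$ and $y=2\alpha\beta v^2/\sigma^2$,*
$$\mathcal A_\alpha(v+Z+U\,\|\,Z+U)\le1+\frac{|v|+3\sigma}{\ell}\,ye^y.$$

*Proof.* See Appendix A. ∎

The excess over one is quadratic for small $v$, so it can be summed directly under an $l_2$ constraint. This is why we never need to identify a worst-case gradient. The bound also decreases in $\ell$, so unequal widths cause no difficulty.

## 4. Privacy Guarantees and Amplifications

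### 4.1 Explicit and Asymptotic Amplification

**Theorem 4.1** (Explicit Amplification). *Consider ModelMix with Gaussian or Laplace noise and arbitrary $d,T,q,\tau$.*

*(i) For every $\delta\in(0,1)$, the whole trajectory is $(\epsilon,\delta)$-DP with*
$$\epsilon=8N\mu^2+6\mu\sqrt{N\log(1/\delta)},\qquad N=\max\{\theta T,\ \log(1/\delta)\}. \tag{2}$$

*(ii) The trajectory is also $(0,\,Ts\sqrt d/\bar\tau)$-DP in the Gaussian setting, and $(0,\,Ts/\bar\tau)$-DP in the Laplace setting.*

*Proof.* See Appendix B. ∎

Without mixing, the usual composition bound is $O(T\mu^2+\mu\sqrt{T\log(1/\delta)})$. Equation (2) replaces $T$ by $\theta T$, down to a floor of $\log(1/\delta)$.

**Corollary 4.1** (The Amplification Theorem of [1]). *Both (G) and (L) hold. More precisely, reading $\tilde\delta$ for $\delta$ in the Gaussian case of (a):*

*(a) If $\theta T\ge\log(1/\delta)$, both hold with $O$ in place of $\tilde O$ and with constants independent of $d,T,\tau,\delta$. Moreover, the failure probability in (G) is just $\tilde\delta$. If only $\theta T\ge1$, the same is true up to a factor $1+\log(1/\delta)$ in $\epsilon$.*

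*(b) For every $T$, (G) holds once $\bar\tau\ge e^{\sqrt d}$, and (L) holds once $\bar\tau\ge Ts/\delta$. In both cases one may take $\epsilon=0$.*

*(c) Both hold for all $T$ and all $\tau$ if the hidden constant may depend on $d$ in (G) and on $\delta$ in (L).*

*Proof.* See Appendix B. ∎

Part (a) is stronger than (G). The failure probability in (G) has order at least $\theta T$, so it gives no guarantee for long runs, whereas (2) allows any $\delta$.

### 4.2 Examples for Short Runs

The dependence on $d$ and $\delta$ in parts (b) and (c) cannot be removed altogether. In both examples, take $T=q=\eta=s=\sigma=1$ and $w_0-w_{-1}=(\tau,\dots,\tau)$. Use a linear loss, and let the differing record have gradient $v$. After a translation, the two outputs are $v+\Delta+U$ and $\Delta+U$, with $U$ uniform on $[-\tau,0]^d$.

**Example 4.1** (Laplace Noise). Let $d=v=1$. The output $\Delta+U$ exceeds $1$ with probability $b=(1-e^{-\tau})/(2e\tau)$, and the shifted output does so with probability $eb$. Hence DP requires $(e-e^\epsilon)b\le\delta$. For $\delta=\tau^{-2}$, this forces $\epsilon\ge1-o(1)$ as $\tau\to\infty$. A version of (L) uniform in $\delta$ would instead give $\epsilon=\tilde O(\tau^{-1/2})$.

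**Example 4.2** (Gaussian Noise). Let $d\ge4$, $\tau=d^2$ and $v=(d^{-1/2},\dots,d^{-1/2})$. For $t\in[0,1]$, the function $b(t)=\Pr(t+\Delta_1+U_1>0)$ satisfies
$$b(t)\le\frac{\mathbb E|t+\Delta_1|}{\tau}\le\frac2\tau,\qquad b'(t)=\frac{\Pr(-t\le\Delta_1\le\tau-t)}{\tau}\ge\frac1{3\tau}.$$
When every coordinate is shifted by $t$, some coordinate is positive with probability $B(t)=1-(1-b(t))^d$. Thus $B(0)\le2/d$ and $B'(t)\ge d(1-2/d)/(3\tau)\ge1/(6d)$. Consequently, DP requires
$$\frac1{6d^{3/2}}\le B(d^{-1/2})-B(0)\le\frac{2(e^\epsilon-1)}d+\delta.$$
With $\tilde\delta=d^{-2}$, a version of (G) uniform in $d$ would make the right side $\tilde O(d^{-2})$. This is impossible for large $d$.

### 4.3 Numerical Calculation with $l_2$ and $l_\infty$ Sensitivity

Like the asymptotic theorem of [1], Theorem 4.1 ignores the gain from sampling. The numerical accountant of [1] retains it. Let $\mathsf P_t=\mathcal N(t,\sigma^2)*\mathcal U[-\bar\tau/2,\bar\tau/2]$.

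**Theorem 4.2** (The Numerical Accountant of [1]). *In the Gaussian setting, suppose also that $\|v\|_\infty\le s/\sqrt p$ for an integer $p\ge1$. For every integer $\alpha\ge2$ and every $\delta\in(0,1)$, ModelMix is $(\epsilon,\delta)$-DP with*
$$\epsilon=\frac{T}{\alpha-1}\log\sum_{k=0}^\alpha\binom\alpha k(1-q)^{\alpha-k}q^k\,\mathcal A_k(\mathsf P_{s/\sqrt p}\|\mathsf P_0)^p+\frac{\log(1/\delta)}{\alpha-1}.$$
*For $p=1$, the extra assumption is automatic, and the first term is $T\,\mathsf D_\alpha((1-q)\mathsf P_0+q\mathsf P_s\|\mathsf P_0)$.*

*Proof.* See Appendix C. ∎

This is [1, Theorem 4.1 and Corollary 4.1], with the factor $T$ and the sign of $\alpha-1$ restored in the corollary. We follow the outline given there and supply two missing steps. One is the convexity claim. The other is that widths larger than $\bar\tau$ cannot increase the divergence.

## 5. Conclusion and Prospects

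Privacy amplification by ModelMix follows from Hölder's inequality and the overlap of two translates of an interval. The argument gives explicit constants and removes the accumulating failure probability from the Gaussian bound. Lemma 3.1 assumes neither symmetry nor log-concavity, so it applies to other noise distributions. It would be interesting to find a counterpart for randomization that is not additive, such as dropout.

## Appendix A. Proof of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* For $a,b>0$, define
$$\psi(a,b)=a^\alpha b^{-\beta}-\alpha a+\beta b.$$
This function is homogeneous of degree one, vanishes when $a=b$, and is nonnegative by the AM–GM inequality. Hölder's inequality gives $\psi(\int a,\int b)\le\int\psi(a,b)$, for sums as well as integrals.

Let $I$ be the range of $U$. For an output $o$, put $E=o-I$, $a=\Pr(X\in E)$ and $b=\Pr(X'\in E)$. The two output densities at $o$ are $a/\ell$ and $b/\ell$. Since
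$$(a,b)=(ab,\,ab)+\big(a(1-b),\,b(1-a)\big),$$
we have
$$\psi(a,b)\le\psi\big(a(1-b),b(1-a)\big)\le\int_{x\in E}\int_{x'\notin E}\psi\big(f(x)g(x'),\,g(x)f(x')\big)\,dx'\,dx.$$
Now integrate over $o$. The left side gives $\ell(\mathcal A_\alpha-1)$. On the right, a pair $(x,x')$ is counted when $o\in(x+I)\setminus(x'+I)$, a set of length at most $|x-x'|$. Therefore
$$\ell(\mathcal A_\alpha-1)\le\iint|x-x'|\,\psi\big(f(x)g(x'),g(x)f(x')\big)\,dx'\,dx=\mathbb E\big[|W|e^{\beta L}\big]-\alpha\,\mathbb E|W|+\beta\,\mathbb E|W|.$$
As $\alpha-\beta=1$, this is the claim. ∎

*Proof of Lemma 3.2.* By scaling and symmetry, assume $\sigma=1$ and $v\ge0$. Apply Lemma 3.1 with $X=v+Z$ and with $X'$ an independent copy of $Z$. For both noises, $\mathbb E|W|\le v+2$. It suffices to show that
$$\mathbb E\big[|W|e^{\beta L}\big]\le e^y\big(\mathbb E|W|+y\big), \tag{3}$$
because then $\mathbb E[|W|(e^{\beta L}-1)]\le(v+2)(e^y-1)+ye^y\le(v+3)ye^y$.

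**Gaussian mechanism case.** Here $W\sim\mathcal N(v,2)$ and $L=vW$. Let $m(t)$ be the mean absolute value of $\mathcal N(t,2)$. Completing the square gives
$$\mathbb E\big[|W|e^{\beta vW}\big]=e^{y/2}\,m\big((1+2\beta)v\big).$$
The function $m$ is even, and $m''$ is twice the density of $\mathcal N(0,2)$, hence at most $1$. Thus $m'(t)\le t$ for $t\ge0$, and
$$m\big((1+2\beta)v\big)-m(v)\le\tfrac12\big((1+2\beta)^2-1\big)v^2=y.$$
Since $m(v)=\mathbb E|W|$, this proves (3).

**Laplace mechanism case.** Here $|L|\le2v$. Swapping $X$ and $X'$ preserves $|W|$, negates $L$, and multiplies the joint density by $e^{-L}$. Given the unordered pair, $L$ therefore takes values $\pm t$ with probabilities proportional to $e^{\pm t/2}$, where $0\le t\le2v$. Using $(\log\cosh x)'\le x$ for $x\ge0$, we get
$$\mathbb E\big[e^{\beta L}\,\big|\,\{X,X'\}\big]=\frac{\cosh((\beta+\frac12)t)}{\cosh(t/2)}\le e^{\alpha\beta t^2/2}\le e^y.$$
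Multiplying by $|W|$ and taking expectations proves (3). ∎

## Appendix B. Proof of Theorem 4.1 and Corollary 4.1

*Proof of Theorem 4.1.* Fix the sampling decisions for all records and iterations, using the same decisions for both datasets. It suffices to prove DP given these decisions, since the DP inequality is preserved by averaging. Given the history, the two distributions in (1) are then products that differ by a shift $v$. In both settings, $\|v\|_2\le s$.

(i) Write $\Lambda=\log(1/\delta)$ and $r=2N\mu^2/\Lambda$. Choose $\beta>0$ with $\beta(1+\beta)=1/r$. The numbers $y_j=2\alpha\beta v_j^2/\sigma^2$ then satisfy $\sum_jy_j\le\Lambda/N\le1$. By Lemma 3.2, each iteration has
$$\log\mathcal A_\alpha\le\sum_{j=1}^d\frac{|v_j|+3\sigma}{\ell_j}\,y_je^{y_j}\le\frac{e\,\theta\Lambda}{N}\le\frac{e\Lambda}T.$$
Theorem 2.1 gives $(\epsilon,\delta)$-DP with $\epsilon=(1+e)\Lambda/\beta$. Finally, $1/\beta=(r+\sqrt{r^2+4r})/2\le r+\sqrt r$, so
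$$\epsilon\le(1+e)\big(2N\mu^2+\mu\sqrt{2N\Lambda}\big)\le8N\mu^2+6\mu\sqrt{N\Lambda}.$$

(ii) The variables $v_j+U_j$ and $U_j$ can be coupled to agree except with probability at most $|v_j|/\bar\tau$. Use these couplings, and the same $\Delta$, for as long as the two trajectories agree. Each iteration separates them with probability at most $\|v\|_1/\bar\tau$. Here $\|v\|_1\le s\sqrt d$ in the Gaussian setting and $\|v\|_1\le s$ in the Laplace setting. A union bound over the iterations finishes the proof. ∎

*Proof of Corollary 4.1.* (a) If $\theta T\ge\Lambda$, then (2) reads $\epsilon=8T\theta\mu^2+6\sqrt{T\theta\mu^2\Lambda}$. For (G), substitute
$$\theta\mu^2=\mu(\mu+3)\frac s{\bar\tau}=(\mu+3)\frac{s^2}{\sigma\bar\tau},$$
using the first expression in the first term and the second under the root. For (L), substitute $\theta=O(1/\bar\tau)$ and $\mu\le\epsilon_0/q$, and use $\epsilon_0^2\le\epsilon_0(e^{\epsilon_0}-1)$. If only $\theta T\ge1$, use $N\le(1+\Lambda)\theta T$.

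(b) This follows from Theorem 4.1(ii). In the Gaussian case, the extra factor is $\sqrt d\le\log\bar\tau$.

(c) Theorem 4.1(ii) gives (G) with constant $\sqrt d$. It also gives (L) when $Ts/\bar\tau\le\delta$. Otherwise $\theta T>\delta$, so $N\le(1+\Lambda/\delta)\theta T$, and the calculation in (a) gives (L). ∎

## Appendix C. Proof of Theorem 4.2

Scale so that $\sigma=1$, and let $\phi$ be the density of $Z\sim\mathcal N(0,1)$. Let $P=e^{-V}$ be the density of $Z+U$, where $U\sim\mathcal U[-\ell/2,\ell/2]$. The function $V$ is even, and it is convex because convolution preserves log-concavity. For an integer $k\ge2$, put
$$h_\ell(v)=\log\mathcal A_k(v+Z+U\,\|\,Z+U).$$
This function is even and nonnegative, and $h_\ell(0)=0$.

The first lemma is an instance of the comparison of location families by dispersion [13], [14]. We prove it directly.

**Lemma C.1.** *If $\ell\ge\bar\tau$, then $h_\ell(v)\le h_{\bar\tau}(v)$.*

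*Proof.* Let $v>0$. For $\gamma>0$, put $H_\ell(\gamma)=\int(P(o-v)-\gamma P(o))_+\,do$. Since
$$e^{h_\ell(v)}=k(k-1)\int_0^\infty\gamma^{k-2}H_\ell(\gamma)\,d\gamma,$$
it suffices to show that $H_\ell\le H_{\bar\tau}$. By log-concavity, $P(o-v)/P(o)$ is nondecreasing, so the integrand defining $H_\ell$ is positive on a right half-line. Hence
$$H_\ell(\gamma)=\sup_t\mathbb E\,R(t-U),\qquad R(x)=\Pr(v+Z>x)-\gamma\Pr(Z>x).$$
This is the supremum of the averages of $R$ over intervals of length $\ell$.

The derivative $R'(x)=\phi(x)(\gamma-e^{vx-v^2/2})$ changes sign once, from positive to negative. Within any interval of length $\ell$, some superlevel set of $R$ is therefore an interval of length $\bar\tau$. The average of $R$ over that set is at least its average over the whole interval. ∎

The next fact is a one-variable inequality of GHS type [15].

**Lemma C.2.** *For $o\ge0$, we have $V'''(o)\ge0$.*

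*Proof.* Differentiating the logarithm of $P(o)=\phi(o)\,\mathbb E e^{oU-U^2/2}$ shows that $-V'''(o)$ is the third central moment of $U$ given $Z+U=o$. Thus $V'''(o)$ is the third central moment of $Z$ conditioned on $[o-\ell/2,o+\ell/2]$.

That conditional distribution has mean $m\ge0$. After centering, its density $f(t)$ is proportional to $\phi(t+m)$ on an interval with left endpoint $-b<0$. Hence $f(t)-f(-t)$ is nonpositive for $0<t<b$ and nonnegative for $t>b$. Since $f$ has mean zero,
$$V'''(o)=\int_0^\infty t(t^2-b^2)\big(f(t)-f(-t)\big)\,dt\ge0.\qquad∎$$

**Lemma C.3.** *The function $x\mapsto h_\ell(\sqrt x)$ is convex on $[0,\infty)$.*

*Proof.* Write $h=h_\ell$. It suffices to prove $vh''(v)\ge h'(v)$ for $v>0$. A translation of the integration variable gives
$$h(v)=\log\int\exp\big((k-1)V(x+kv)-kV(x+(k-1)v)\big)\,dx.$$
We may differentiate under the integral, because $V'(x)-x$, $V''$ and $V'''$ are bounded and the exponent is $-x^2/2+O(1+|x|)$, locally uniformly in $v$.

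Let $z=x+(k-1)v$, and take expectations under the density $\pi(z)\propto P(z)^kP(z+v)^{1-k}$. With $v$ fixed, put $K(t)=\mathbb E\,V''(z+t)$. Then
$$h'(v)=k(k-1)\,\mathbb E\big[V'(z+v)-V'(z)\big]=k(k-1)\int_0^vK(t)\,dt.$$
The second derivative is the mean of the second derivative of the exponent plus the variance of its first derivative. Dropping the variance gives
$$h''(v)\ge k(k-1)\big(kK(v)-(k-1)K(0)\big).$$
So it is enough that $K$ be nondecreasing on $[0,\infty)$, for then $vh''(v)\ge k(k-1)vK(v)\ge h'(v)$.

The density $\pi(z)$ is proportional to $P(z)$ times the nondecreasing function $(P(z)/P(z+v))^{k-1}$. Also, $P$ is nonincreasing in $|z|$. Thus $\pi(u-t)\ge\pi(-u-t)$ for $u,t\ge0$. Since $V'''$ is odd, Lemma C.2 yields
$$K'(t)=\int_0^\infty V'''(u)\big(\pi(u-t)-\pi(-u-t)\big)\,du\ge0.\qquad∎$$

*Proof of Theorem 4.2.* Fix the sampling decisions of the records common to both datasets. Let $\mathsf Q_v$ be the distribution of $v+\Delta+U$. Given the history, and up to a translation, the two distributions of one iteration are $\mathsf Q_0$ and $\mathsf R=(1-q)\mathsf Q_0+q\mathsf Q_v$.

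We use the following case of [5, Theorem 5]. If a reflection $o\mapsto v-o$ exchanges two differentiable densities $\mathsf Q_0$ and $\mathsf Q_v$, then every mixture $\mathsf R$ of them satisfies $\mathsf D_\alpha(\mathsf Q_0\|\mathsf R)\le\mathsf D_\alpha(\mathsf R\|\mathsf Q_0)$ for $\alpha>1$. Our noise is symmetric, so it remains to bound
$$\mathcal A_\alpha(\mathsf R\|\mathsf Q_0)=\sum_{k=0}^\alpha\binom\alpha k(1-q)^{\alpha-k}q^k\,\mathcal A_k(\mathsf Q_v\|\mathsf Q_0).$$
We have $\mathcal A_0=\mathcal A_1=1$. For $k\ge2$, Lemmas C.1 and C.3, together with $v_j^2\le s^2/p$ and $\sum_jv_j^2\le s^2$, give
$$\log\mathcal A_k(\mathsf Q_v\|\mathsf Q_0)=\sum_jh_{\ell_j}(v_j)\le\sum_j\frac{pv_j^2}{s^2}\,h_{\bar\tau}\Big(\frac s{\sqrt p}\Big)\le p\,h_{\bar\tau}\Big(\frac s{\sqrt p}\Big).$$
Theorem 2.1 completes the proof. ∎
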